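# FIDA: Fisher Information Determines the Lowest Misclassification Rate for Non-Gaussian Data on Sparse Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*— Sharp misclassification rates for high dimension low sample size (HDLSS) data are known mainly for Gaussian classes. Xiong *et al.* pass to non-Gaussian data by adding a Kullback–Leibler term, which typically grows with the dimension. We find what replaces this term when the classes are shifts of a smooth Markov random field of bounded degree and each feature is individually weak. For every set of possible mean differences, the minimax misclassification rate equals that of a Gaussian problem, up to a vanishing error and a vanishing fraction of the sample. The precision matrix of this Gaussian problem is the Fisher information matrix of the data. With $m$ samples, the dimension may be as large as $\exp(o(m^{1/10}))$. For unstructured mean differences we give the optimal rate in closed form. A new classifier, FIDA, attains it without knowing the distribution or the graph. The divergence $D_{KL}$ from Gaussianity turns out to be an advantage: in dimension $p\gg m$, for most directions of the mean difference, linear discriminant analysis with the exact precision matrix needs at least $e^{4D_{KL}/p}$ times as many samples as FIDA.**

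***Index Terms*— Classification, Fisher information, linear discriminant analysis, minimax risk, non-Gaussian graphical models.**

## I. Introduction

Linear discriminant analysis (LDA) classifies by means of two mean vectors and a precision matrix. Under HDLSS settings these are hard to estimate, and much work has gone into finding the lowest misclassification rate that remains possible. For Gaussian classes there are sharp answers for dense mean differences [2], sparse mean differences [3], sparse graphs [4] and sparse projection vectors [5].

Xiong *et al.* [1] asked how graph sparsity and estimation error affect the misclassification rate, on non-Gaussian as well as Gaussian data. They proposed the classifier DBSDA, which replaces the Graphical Lasso estimate $\widehat\Theta$ of sparse LDA (SDA) by the debiased matrix $2\widehat\Theta-\widehat\Theta\bar\Sigma\widehat\Theta$. For non-Gaussian data, they bounded the error by its Gaussian value plus $\sqrt{D_{KL}/2}$, where $D_{KL}$ is the divergence from the nearest Gaussian law.

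This divergence is typically proportional to the dimension, so the bound is uninformative under HDLSS settings. It leaves open whether Gaussian theory describes non-Gaussian data, and whether approaching the true precision matrix is the right goal. We show that Gaussian theory does apply, but with a different matrix.

*Our Contributions:*

1) We prove that the minimax misclassification rate depends on the noise law only through its Fisher information matrix (Theorem 2). The result holds for every set of mean differences with small entries, so it transfers Gaussian upper and lower bounds together with their constants.
2) As a tool, we show that a dependent non-Gaussian sample and a Gaussian sample can simulate each other in total variation, with a vanishing loss of information, when $\log^5p=o(m)$ (Theorem 1).
3) We propose Fisher information discriminant analysis (FIDA). It learns the distribution and the graph nonparametrically, and attains the exact minimax rate for unstructured mean differences (Theorem 4). We also quantify its gain over LDA (Theorem 5).

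Section II gives the model, Section III the main theory, and Section IV the algorithm. Section V works out an example. Sections VI and VII discuss related work and conclude.

## II. Preliminaries

### A. Binary Classification

Let $\xi\in\mathbb R^p$ have density $f=e^{-V}$. An observation with label $\ell\in\{-1,+1\}$ is
$$x=\xi+\ell\theta .$$
The midpoint of the classes is thus part of $f$. The training set has $m/2$ independent observations from each class, and $p\ge2m$.

For a possibly randomized classifier $g$, let $R(g;f,\theta)$ be its error probability on a new observation with a uniform label, averaged over the training set. For $\mathcal M\subset\mathbb R^p$, the minimax rate with $f$ known is
$$R_f(\mathcal M,m)=\inf_g\sup_{\theta\in\mathcal M}R(g;f,\theta).$$

TABLE I. Summary of Notations

| Symbol | Definition |
|---|---|
| $L$ | $\log p$ |
| $s,\ H$ | the score $\nabla V$ and the Hessian $\nabla^2V$ |
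| $\Sigma,\ \Theta$ | the covariance matrix of $\xi$ and its inverse |
| $J,\ A$ | the Fisher information $E[s(\xi)s(\xi)^T]$ and its inverse |
| $\langle u,v\rangle_J,\ \lvert u\rvert_J$ | $u^TJv$ and its norm; likewise for $\Theta$ |
| $\gamma_t$ | the density of $\mathcal N(0,A/t)$ |
| $\mathrm{TV},\ d_W$ | total variation and 1-Wasserstein distances |
| $\Phi$ | the standard normal distribution function |

### B. Non-Gaussian Data on Sparse Graphs

Fix $d,K\ge1$. Let $\mathcal F$ be the class of densities satisfying the following assumptions. Constants $C$ depend only on $d$ and $K$.

*Assumption 1 (sparse graph):* There is an undirected graph with closed neighborhoods $N_j$, $|N_j|\le d$, such that $s_j(x)$ depends only on $x_{N_j}$.

*Assumption 2 (smoothness):* $V$ extends holomorphically to the strip $|\mathrm{Im}\,z|_\infty<1/K$, and $|H_{jk}|\le K$ there.

*Assumption 3 (conditioning):* The Poincaré inequality $\mathrm{Var}\,g(\xi)\le K\,E|\nabla g(\xi)|_2^2$ holds for locally Lipschitz $g$, and $\max_j\sum_k|A_{jk}|\le K$.

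For Gaussian data, these say that $\Theta$ is sparse and bounded and that $\Sigma$ has bounded absolute row sums. Such conditions also underlie the debiased Graphical Lasso [6]. We assume neither symmetry nor log-concavity. Three consequences will be used repeatedly.

**(F1)** Integration by parts gives $E[s_jg]=E[\partial_jg]$ when $g$ and $\nabla g$ grow at most polynomially. Hence $Es=0$, $J=EH$, and
$$J-\Theta=\mathrm{Cov}(s(\xi)-\Theta\xi)\succeq0 .$$
So $J=\Theta$ only for Gaussian data. The eigenvalues of $\Theta$ and $J$ lie in $[1/K,dK]$. The Gaussian density $\gamma_1$ belongs to $\mathcal F$ and has Fisher information $J$.

**(F2)** By Cauchy's estimate, $|\partial_{jkl}V|\le2K^2$ on the strip of half the width. This derivative vanishes unless $k,l\in N_j$. Therefore, for real $x,y,u$,
$$\|H(x)-H(y)\|_2\le C|x-y|_\infty,\qquad |\nabla(u^THu)|_2\le C|u|_\infty|u|_2 .$$

**(F3)** The Poincaré inequality passes to independent copies of $\xi$ and gives exponential tails to Lipschitz functions [7]. Consider an average of $n\ge L$ independent copies of $\xi-E\xi$, $s(\xi)$ or $H(\xi)-J$. By Bernstein's inequality, its largest absolute entry is at most $C\sqrt{L/n}$, in expectation and with probability $1-1/p$.

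We also use the standard fact that the Kolmogorov distance to a normal law of variance one is at most $C\sqrt{d_W}$ [8].

## III. Main Theory: The Lowest Misclassification Rate

We first treat known means. We then replace the training sample by a Gaussian one. Finally we handle the new observation, which is a single non-Gaussian vector and needs a separate argument.

### A. Misclassification Rate With Known Means

Let $e_f(a)$ be the Bayes error when $\theta=a$ is known.

*Lemma 1:* For $f\in\mathcal F$ and $a\in\mathbb R^p$,
$$d_W\big(a^Ts(\xi),\mathcal N(0,|a|_J^2)\big)\le C|a|_\infty,\qquad |e_f(a)-\Phi(-|a|_J)|\le C|a|_\infty^{1/3}.\tag{1}$$

*Proof:* Let $a\ne0$ and $S=a^Ts(\xi)/|a|_J$. By (F1), $E[Sg(S)]=E[g'(S)\,a^THa]/|a|_J^2$. By (F2) and the Poincaré inequality,
$$E\big|a^THa-|a|_J^2\big|\le C|a|_\infty|a|_J.$$
Stein's bound $d_W(S,\mathcal N(0,1))\le\sup_{|g'|\le1}|E[g'(S)-Sg(S)]|$ [8] gives the first claim.

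For the second, let $\omega=|a|_\infty\le1$. If $|a|_J\le\omega^{1/3}$, both quantities are within $\omega^{1/3}$ of $1/2$, because the classes are at total variation distance at most $E|a^Ts|\le|a|_J$. If $|a|_J\ge\omega^{-1/3}$, both are at most $C\omega^{2/3}$ by Chebyshev's inequality.

In the remaining case, the log-likelihood ratio in favor of the true label $\ell$ is
$$V(\xi+2\ell a)-V(\xi)=2\ell a^Ts+2a^THa+O(\omega|a|_J^2).$$
After division by $2|a|_J$, it is within $C\omega(|a|_J+|a|_J^{-1})\le C\omega^{2/3}$ of $\mathcal N(|a|_J,1)$ in $d_W$. Passing to the Kolmogorov distance completes the proof. □

### B. Replacing the Training Sample by a Gaussian One

When $p\gg m$, small departures from normality in each coordinate accumulate. We cancel them by adding a small, suitably designed noise. Write $\mathbb D_r$ for the complex polydisc $|z|_\infty<r$, in any dimension.

*Lemma 2:* Let $0<n_2<n_1\le2n_2$, $\alpha=n_2/n_1$, $\bar\alpha=1-\alpha$ and $\nu=K/(\bar\alpha n_2)$. For $i=1,2$, let $\pi_i=\gamma_{n_i}e^{-F_i}$ be a probability density on $\mathbb R^p$, where $F_i$ is holomorphic on $\mathbb D_r$ with $|\nabla F_i|_\infty\le b$ there. Suppose that
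$$\nu L^3\le c_0r^2,\qquad b\nu L\le c_0r,\qquad br\le p,\tag{2}$$
where $c_0$ is a sufficiently small absolute constant. Then some probability measure $\chi$ satisfies
$$\mathrm{TV}(\pi_1*\chi,\pi_2)\le\pi_1(|u|_\infty>r/8)+\pi_2(|u|_\infty>r/8)+C/p .$$

*Proof: Step 1: A Gaussian splitting.* Under $\mathbb P$, let $y\sim\gamma_{n_2}$, and let $g_t$ be an independent Brownian motion with $\mathrm{Cov}(g_1)=\alpha\bar\alpha A/n_2$. Put
$$Y_t=(y+g_t/\alpha,\ y-g_t/\bar\alpha),\qquad x_1=\alpha y+g_1,\qquad x_2=\bar\alpha y-g_1 .$$
Then $x_1\sim\gamma_{n_1}$ is independent of $x_2$, their sum is $y$, and $Y_1=(x_1/\alpha,x_2/\bar\alpha)$. The Brownian motion $Y$ has covariance
$$\Gamma=\frac1{n_2}\begin{pmatrix}\bar\alpha/\alpha&-1\\-1&\alpha/\bar\alpha\end{pmatrix}\otimes A,$$
whose absolute row sums are at most $\nu$.

*Step 2: An approximate Hamilton–Jacobi solution.* Define
$$\mathcal BW=\tfrac12\mathrm{tr}(\Gamma\nabla^2W)-\tfrac12\nabla W^T\Gamma\nabla W.$$
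We construct $W_t(y_1,y_2)$, $0\le t\le1$, and a function $U$ such that, on $\mathbb D_{r/2}$,
$$\begin{gathered}W_0(y_1,y_2)=F_1(\alpha y_1)+U(y_2),\qquad W_1(y,y)=F_2(y),\\ |\nabla W_t|_\infty\le4b,\qquad|\partial_tW_t-\mathcal BW_t|\le18/p.\end{gathered}\tag{3}$$
Given $W$, let $G_t=\int_0^t\mathcal BW_u\,du$ and
$$(\mathcal TW)_t(y_1,y_2)=F_1(\alpha y_1)+F_2(y_2)-F_1(\alpha y_2)-G_1(y_2,y_2)+G_t(y_1,y_2).$$
Every $\mathcal TW$ satisfies the two identities in (3), and $\partial_t\mathcal TW=\mathcal BW$. Set $W^0=0$ and $W^{i+1}=\mathcal TW^i$. These functions are holomorphic on $\mathbb D_r$, real at real points, and polynomial in $t$.

Let $\|W\|_\rho=\sup_t\sup_{\mathbb D_\rho}|\nabla W_t|_\infty$, $q=\lceil3\log_2p\rceil$ and $\varsigma=r/(2q+2)$. For holomorphic $\phi$, Cauchy's estimate bounds the $k$th derivative in direction $v$ on $\mathbb D_{\rho-\varsigma}$ by $k!(|v|_\infty/\varsigma)^k\sup_{\mathbb D_\rho}|\phi|$. Moreover,
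$$\partial_j\mathcal BW=\tfrac12E\,D^2(\partial_jW)[v,v]-D(\partial_jW)[\Gamma\nabla W],\qquad v\sim\mathcal N(0,\Gamma),$$
and $E|v|_\infty^2\le C\nu L$. So if $\|W\|_\rho,\|W'\|_\rho\le4b$, then (2) gives
$$\|\mathcal TW-\mathcal TW'\|_{\rho-\varsigma}\le3\Big(\frac{C\nu L}{\varsigma^2}+\frac{8b\nu}{\varsigma}\Big)\|W-W'\|_\rho\le\tfrac12\|W-W'\|_\rho .$$
Since $\|W^1\|_r\le2b$, induction gives, for $i\le q$,
$$\|W^{i+1}-W^i\|_{r-i\varsigma}\le2^{1-i}b,\qquad\|W^{i+1}\|_{r-i\varsigma}\le4b.$$
Take $W=W^{q+1}$. On $\mathbb D_{r/2}$, using $b\nu\le\varsigma\le r$ and $br\le p$,
$$|\partial_tW-\mathcal BW|=|\mathcal BW^q-\mathcal BW^{q+1}|\le p\nu(\varsigma^{-1}+8b)2^{1-q}b\le p(1+8p)2^{1-q}\le18/p.$$

*Step 3: A change of measure.* Let $\sigma$ be the first time that $|Y_t|_\infty\ge r/2$. Put $w_t=\nabla W_{1-t}(Y_t)$ for $t<\sigma$, and $w_t=0$ afterwards. Define
$$\frac{d\mathbb Q}{d\mathbb P}=\exp\Big(-F_2(y)-\int_0^1w_t^TdY_t-\frac12\int_0^1w_t^T\Gamma w_t\,dt\Big).$$
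As $w$ is bounded, $\mathbb Q$ is a probability measure under which $y\sim\pi_2$. By Girsanov's theorem, $Y$ acquires the drift $-\Gamma w_t$, whose entries are at most $4b\nu\le r/16$. By (2), its Brownian part stays below $r/16$ in $|\cdot|_\infty$ with probability $1-C/p$. Thus the event $\Omega=\{\sigma>1,\ |Y_1|_\infty\le r/4\}$ satisfies
$$\mathbb Q(\Omega^c)\le\pi_2(|u|_\infty>r/8)+C/p.$$

On $\Omega$, Itô's formula for $W_{1-t}(Y_t)$ and (3) give
$$\frac{d\mathbb Q}{d\mathbb P}=e^{-F_2(y)+W_1(Y_0)-W_0(Y_1)+O(1/p)}=e^{-F_1(x_1)-U(x_2/\bar\alpha)+O(1/p)}.$$
Now condition $\mathbb P$ on $(x_1,x_2)$ with $|Y_1|_\infty\le r/4$. Then also $|Y_0|_\infty\le r/4$, and $Y$ is a Brownian bridge between these two points. Hence $\mathbb P(\Omega\mid x_1,x_2)\ge1-C/p$.

It follows that the $\mathbb Q$-law of $(x_1,x_2)$, restricted to $\Omega$, has density
$$(1+O(1/p))\ \pi_1(x_1)\mathbf 1\{|x_1|_\infty\le\alpha r/4\}\ \gamma_{n_2/\bar\alpha}(x_2)e^{-U(x_2/\bar\alpha)}\mathbf 1\{|x_2|_\infty\le\bar\alpha r/4\}.$$
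Let $\chi$ be the normalized $x_2$-factor. Since $\alpha\ge1/2$, the $\mathbb Q$-law of $(x_1,x_2)$ is within $\mathbb Q(\Omega^c)+\pi_1(|u|_\infty>r/8)+C/p$ of $\pi_1\otimes\chi$. The lemma follows because $x_1+x_2\sim\pi_2$ under $\mathbb Q$. □

*Theorem 1:* There is $C_0=C_0(d,K)$ with the following property. Let $f\in\mathcal F$, $0<\varepsilon\le1$ and $C_0\varepsilon^{-4}L^5\le n\le p$. Then there are randomized maps, not depending on $\mu$, that perform the following conversions for every $\mu\in\mathbb R^p$ with total variation error at most $C/p$:

(a) $n$ independent copies of $\xi+\mu$ into one draw from $\mathcal N(\mu,(1+\varepsilon)A/n)$;

(b) one draw from $\mathcal N(\mu,A/((1+\varepsilon)n))$ into $n$ independent copies of $\xi+\mu$.

*Proof:* Translate so that $E\xi=0$. Bars denote averages over $\xi_1,\dots,\xi_n$. The residuals $e_i=\xi_i-\bar\xi$ are observable, and their law does not involve $\mu$. Given $e=(e_i)$, the density of $\bar\xi$ is $\pi_e=\gamma_ne^{-F}$, where
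$$F(u)=\sum_iV(e_i+u)-\tfrac n2u^TJu+\text{const}.$$
Put $r=c_1\varepsilon/L$ with $c_1\le1/(2K)$. By (F2), on $\mathbb D_r$ we have, entrywise,
$$n^{-1}\nabla F(u)=\bar s+(\bar H-J)u-\bar H\bar\xi+O(|u-\bar\xi|_\infty^2).$$
Call $e$ good if $|\nabla F|_\infty\le b:=C_1n(r^2+\sqrt{L/n})$ on $\mathbb D_r$. For a suitable $C_1$, (F3) and Assumption 1 show that $e$ is good with probability $1-C/p$.

For good $e$, apply Lemma 2 to $(\pi_1,\pi_2)=(\pi_e,\gamma_{n/(1+\varepsilon)})$ in case (a), and to $(\gamma_{(1+\varepsilon)n},\pi_e)$ in case (b). In both cases $\nu\le4K/(\varepsilon n)$, so
$$\frac{\nu L^3}{r^2}\le\frac{4KL^5}{c_1^2\varepsilon^3n},\qquad\frac{b\nu L}{r}\le4KC_1\Big(c_1+\frac{L^{5/2}}{c_1\varepsilon^2\sqrt n}\Big).$$
Choosing $c_1$ small and then $C_0$ large gives (2), including $br\le n\le p$.

The resulting measure $\chi_e$ is explicit, hence measurable in $e$. For other $e$, let $\chi_e$ be the point mass at zero. By (F3), the tail terms in Lemma 2 average to at most $C/p$ over $e$.

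For (a), output the sample mean plus a draw $\zeta\sim\chi_e$. For (b), given the Gaussian draw $Z$, simulate $e$ and then $\zeta\sim\chi_e$, and output $(Z+\zeta+e_i)_{i\le n}$. □

Take $\varepsilon=1$ in (b) and keep only the first output. With $h=2\lceil C_0L^5\rceil\le2p$, we obtain a probability measure $\chi_f$ such that
$$\mathrm{TV}(\gamma_h*\chi_f,\ f)\le C/p.\tag{4}$$

### C. Misclassification Rate for Non-Gaussian Data

*Theorem 2:* Let $f,f'\in\mathcal F$ have the same Fisher information. Let $m$ and $m'=(1+\varepsilon)m$ be even, with $0<\varepsilon\le1$. For every nonempty set $\mathcal M\subset\{|\theta|_\infty\le\omega\}$,
$$R_f(\mathcal M,m')\le R_{f'}(\mathcal M,m)+C\Big(\omega+\frac{\log^{10}p}{\varepsilon^4m}\Big)^{1/3}.\tag{5}$$

Either density may be that of $\mathcal N(0,J^{-1})$. Thus (5) bounds the non-Gaussian minimax rate by the Gaussian one from both sides. The set $\mathcal M$ needs no structure, and the bound does not involve $|\theta|_2$.

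*Proof:* Center $f$ and $f'$. We may assume that $\varrho=L^{10}/(\varepsilon^4m)$ is small.

*Step 1: Gaussian training data.* Classifiers form a weak-* compact convex subset of $L^\infty$, on which each risk is affine and continuous. By the minimax theorem, it suffices to compare Bayes errors under an arbitrary finitely supported prior on $\mathcal M$.

Let $Z_t=t\theta+B_t$, where $B$ is a Brownian motion with covariance $A$, and let $(\mathcal Z_t)$ be the filtration of $Z$. Let $\mathcal E_f(t)$ be the Bayes error when the training data are $\mathcal Z_t$ and the new observation has noise $f$. This function is nonincreasing, and $Z_t$ is sufficient for $\mathcal Z_t$.

Put $t_0=(1+\varepsilon/4)m$ and $t^*=m'/(1+\varepsilon/4)$, so that $t^*-t_0\ge\varepsilon m/3$. Apply Theorem 1 to each class, with $\varepsilon/4$ in place of $\varepsilon$. The Bayes error for $f$ with $m'$ samples is at most $\mathcal E_f(t^*)+C/p$. That for $f'$ with $m$ samples is at least $\mathcal E_{f'}(t_0)-C/p$. It remains to find $t\in[t_0,t^*]$ with
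$$\mathcal E_f(t)\le\mathcal E_{f'}(t)+C(\omega+\varrho)^{1/3}.\tag{6}$$

*Step 2: Tracking the posterior mean.* Let $\hat\theta_t=E[\theta\mid\mathcal Z_t]$. By the innovations theorem [9], $\tilde B_t=Z_t-\int_0^t\hat\theta_u\,du$ is a $(\mathcal Z_t)$-Brownian motion with covariance $A$. With $h$ from (4), set
$$q=\lfloor\varepsilon m/(3h)\rfloor,\qquad t_k=t_0+kh,\qquad M=\varrho^{-1/6},\qquad\Lambda=M^2h.$$
Then $h/q\le C\varrho$. Starting from $a_0=0$, define on each window $I_k=[t_k,t_{k+1})$, $0\le k<q$,
$$v_t=(\hat\theta_t-a_k)\mathbf 1\{t<\tau\},\qquad a_{k+1}=a_k+\frac1h\int_{I_k}v_t\,dt .$$
Here $\tau$ is the first time that $\int_{t_0}^t|v_u|_J^2du$ reaches $\Lambda$, and $\tau=\infty$ if it never does.

*Step 3: After $\tau$, a linear rule is nearly perfect.* Integrating over $[t_0,t_q]$, let
$$Y=\int\langle v_t,\theta-\hat\theta_t\rangle_Jdt=\int\langle v_t,d\tilde B_t\rangle_J-\int\langle v_t,dB_t\rangle_J .$$
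Each stochastic integral has second moment at most $\Lambda$. Hence $P(|Y|>\Lambda/4)\le64/\Lambda\le64/M^2$. With $a=a_q$, telescoping gives
$$\begin{aligned}\int|v_t|_J^2dt+Y&=h\sum_k\langle a_{k+1}-a_k,\theta-a_k\rangle_J\\&=h\Big(\langle a,\theta\rangle_J-\tfrac12|a|_J^2\Big)+\frac h2\sum_k|a_{k+1}-a_k|_J^2 .\end{aligned}$$
By the Cauchy–Schwarz inequality, the last term is at most $\frac12\int|v_t|_J^2dt$.

On $\{\tau\le t_k\}$ we have $a=a_k$ and $\int|v_t|_J^2dt=\Lambda$. If also $|Y|\le\Lambda/4$, then $a_k\neq0$ and
$$\langle a_k,\theta\rangle_J\ge\tfrac12|a_k|_J^2+\tfrac14M^2\ge M|a_k|_J/\sqrt2 .$$
By Chebyshev's inequality, the rule $\mathrm{sign}\langle a_k,x\rangle_J$ then errs with probability at most $C/M^2$. So the event $\{\tau\le t_k\}$ contributes at most $C\varrho^{1/3}$ to $\mathcal E_f(t_k)$.

*Step 4: Before $\tau$, the posterior acts like a single point.* Let $\Pi_k$ be the posterior at time $t_k$. The conditional law of $(Z_{t_{k+1}}-Z_{t_k})/h$ is $\Pi_k*\gamma_h$. Let $\delta_k$ be its total variation distance from $\gamma_h(\cdot-a_k)$.

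On $\{\tau\ge t_{k+1}\}$,
$$Z_{t_{k+1}}-Z_{t_k}=ha_k+\int_{I_k}v_t\,dt+\tilde B_{t_{k+1}}-\tilde B_{t_k}.$$
By Girsanov's theorem, a Brownian motion with adapted drift $v$ has relative entropy at most $\frac12E\int|v|_J^2$ with respect to the driftless one [10]. Pinsker's inequality therefore gives
$$\delta_k\le P(\tau<t_{k+1}\mid\mathcal Z_{t_k})+\frac12\Big(E\Big[\int_{I_k}|v_t|_J^2dt\,\Big|\,\mathcal Z_{t_k}\Big]\Big)^{1/2}.$$
The events $\{t_k<\tau<t_{k+1}\}$ are disjoint, so
$$\sum_{k<q}E[\delta_k\mathbf 1\{\tau>t_k\}]\le1+\tfrac12\sqrt{q\Lambda}.$$
Fix a $k$ whose term is at most $1/q+\sqrt{\Lambda/q}\le C\varrho^{1/3}$.

Convolve with $\chi_f$ and use (4) and the symmetry of $\gamma_h$. For both labels, the conditional law of $\xi+\ell\theta$ is within $\delta_k+C/p$ of $f(\cdot-\ell a_k)$. The conditional Bayes error is thus within $\delta_k+C/p$ of $e_f(a_k)$.

On $\{\tau>t_k\}$, the vector $a_k$ is zero or an average of posterior means, so $|a_k|_\infty\le\omega$. Lemma 1 and Step 3 now give
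$$\Big|\mathcal E_f(t_k)-E\big[\mathbf 1\{\tau>t_k\}\Phi(-|a_k|_J)\big]\Big|\le C(\omega+\varrho)^{1/3}.$$
The index $k$ and the expectation depend only on the prior and on $J$. Hence the same estimate holds for $f'$, which proves (6). □

*Remark 1:* The proof also applies when the classes are $\xi$ and $\xi+\theta$ and all training samples are shifted. Replace $e_f(a_k)$ by $e_f(a_k/2)$, and threshold the linear rule at $M|a_k|_J/4$.

This is the model of Ingster *et al.* [3], who take sparse $\theta$ and independent noise coordinates of variance $\sigma^2$. They found the sharp classification boundary for Gaussian noise, and extended only its upper bound to non-Gaussian noise. When $m$ is a power of $p$ and $f\in\mathcal F$, Theorem 2 gives the sharp non-Gaussian boundary. It is the Gaussian one with $\sigma^2$ replaced by the inverse Fisher information of a coordinate, which is strictly smaller.

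As in [1], we now impose no sparsity on the means. Define
$$\mathcal M_\Delta=\{\theta:|\theta|_J^2\ge\Delta,\ |\theta|_\infty\le\omega\},\qquad\rho_m(\Delta)=\frac{\Delta}{\sqrt{\Delta+p/m}}.$$

*Corollary 1:* Suppose that $L^{10}=o(m)$, $p^{-1/4}\le\omega\to0$ and $\rho_m(\Delta)=O(1)$. Then, uniformly over $f\in\mathcal F$,
$$R_f(\mathcal M_\Delta,m)\ge\Phi(-\rho_m(\Delta))-o(1).$$

*Proof:* Let $\varepsilon\to0$ slowly, $m'=(1+\varepsilon)m$ and $\Delta'=(1+\varepsilon)\Delta$. Since $\Delta=O(\sqrt{p/m})$, the prior $\mathcal N(0,\Delta'A/p)$ gives $\mathcal M_\Delta$ probability $1-o(1)$.

With $m'$ samples and noise $\gamma_1$, the posterior mean satisfies $E|\hat\theta|_J^2=\rho_{m'}(\Delta')^2$. The predictive laws are $\mathcal N(\pm\hat\theta,cA)$ with $c\ge1$. As $u\mapsto\Phi(-\sqrt u)$ is convex, the Bayes error is at least $\Phi(-\rho_{m'}(\Delta'))$. Theorem 2 transfers this bound to $f$. □

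## IV. Proposed Algorithm

Section III takes $f$ as known. We now attain the bound of Corollary 1 when only $d$ and $K$ are known.

### A. Discriminant Analysis With an Estimated Score

Let $\psi:\mathbb R^p\to\mathbb R^p$ estimate the score, and let $D\psi$ be its Jacobian. Let $\widehat J$ be a symmetric estimate of $J$, and put $\widehat A=\widehat J^{-1}$.

Let $\bar\psi_\pm$ be the class averages of $\psi(x_i)$. Let $U_\pm$ be the averages of $\psi(x_i)^T\widehat A\psi(x_{i'})$ over pairs $i\ne i'$ within each class. Define
$$\widehat g(x)=\mathrm{sign}\Big(w^T\psi(x)-\tfrac12(U_+-U_-)\Big),\qquad w=\widehat A(\bar\psi_+-\bar\psi_-).\tag{7}$$
For $\psi(x)=\widehat\Theta x$ and $\widehat J=\widehat\Theta$, this is SDA with a debiased intercept.

*Theorem 3:* Let $f\in\mathcal F$, and let $\psi$ and $\widehat J$ be fixed. Suppose that $\|D\psi\|_2\le C$ and $\|D\psi(x)-D\psi(y)\|_2\le C|x-y|_\infty$. Suppose also that
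$$|\theta|_\infty\le\eta,\qquad\|\widehat J-J\|_2\le\eta,\qquad\sup_{|u|_2=1}E\big|(D\psi(\xi+\theta)-H(\xi))^Tu\big|_2^2\le\eta^2 .\tag{8}$$
Then
$$\big|R(\widehat g;f,\theta)-\Phi(-\rho_m(|\theta|_J^2))\big|\le C\big(\eta+\sqrt{L/m}\big)^{1/2}.$$

*Proof:* We may assume that $\eta$ and $L/m$ are small, so $\|\widehat A-A\|_2\le C\eta$. Put
$$\mu_\pm=E\psi(\xi\pm\theta),\quad\delta=\mu_+-\mu_-,\quad\zeta_\pm(\xi)=\psi(\xi\pm\theta)-\mu_\pm,\quad\sigma^2=4(|\theta|_J^2+p/m).$$
By the Lipschitz condition, the last bound in (8) holds with $\xi+t\theta$ in place of $\xi+\theta$ for all $|t|\le1$, after enlarging $\eta$ to $C\eta$. Integration over $t$ and the Poincaré inequality give, respectively,
$$|\delta-2J\theta|_2\le C\eta|\theta|_2,\qquad\|\mathrm{Cov}(\zeta_\pm-s)\|_2\le C\eta^2.\tag{9}$$

For a new observation $\xi_0+\theta$, the argument of the sign in (7) equals
$$\tfrac12\delta^T\widehat A\delta+w^T\zeta_+(\xi_0)-\delta^T\widehat A\bar\zeta_--\tfrac12(U_+^0-U_-^0),$$
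where $U^0_\pm$ are the pair averages formed from $\zeta_\pm$. By (9), the first term is $\sigma\rho_m(|\theta|_J^2)(1+O(\eta))$. The third has second moment at most $C|\theta|_2^2/m$. The fourth has second moment at most $Cp/m^2$, because distinct unordered pairs are uncorrelated. Both bounds are at most $C\sigma^2/m$.

For the second term, let $w^*=2\theta+A(\bar s_+-\bar s_-)$, where $\bar s_\pm$ are the class averages of $s(\xi_i)$. Then $E|w^*|_J^2=\sigma^2$, and (9) gives $E|w-w^*|_2^2\le C\eta^2\sigma^2$. Since $\xi_0$ is independent of the training set, (9) also gives
$$E\big(w^T\zeta_+(\xi_0)-w^{*T}s(\xi_0)\big)^2\le C\eta^2\sigma^2.$$
The Poincaré inequality gives $\mathrm{Var}|w^*|_J\le C/m$. Applying Lemma 1 conditionally on $w^*$, and then (F3), we get
$$d_W\big(w^{*T}s(\xi_0),\mathcal N(0,\sigma^2)\big)\le C\,E|w^*|_\infty+E\big||w^*|_J-\sigma\big|\le C(\eta+\sqrt{L/m}).$$

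Divide by $\sigma\ge1$ and pass to the Kolmogorov distance. Note that $\Phi(-\rho(1+O(\eta)))=\Phi(-\rho)+O(\eta)$ uniformly in $\rho$. This proves the claim for the positive class, and the negative class is symmetric. □

### B. FIDA: Fisher Information Discriminant Analysis

For centered data and $\psi(x)=\widehat\Theta x$, the debiased matrix of [1] is the sample average of $D\psi+D\psi^T-\psi\psi^T$. For a general field, (F1) gives
$$E[D\psi+D\psi^T-\psi\psi^T]=J-E[(\psi-s)(\psi-s)^T].\tag{10}$$
So once nonlinear fields are allowed, the debiasing formula targets $J$. FIDA maximizes its diagonal entries, which are the score matching criteria of Hyvärinen [11].

For $S\subset\{1,\dots,p\}$, let $\mathcal G_S$ be the set of $g:\mathbb R^S\to\mathbb R$ for which $|g(0)|$, $\sup|\nabla g|_2$ and the Lipschitz constant of $\nabla g$ are at most $K_1=3dK^2$. Let $n=\lceil\sqrt{mL}\rceil$. Set aside three batches of $n$ positive samples, and discard $3n$ negative samples for balance.

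1) Let $\hat\mu$ be the mean of the first batch.
2) For each $j$ and each $S\ni j$ with $|S|\le d$, maximize the second-batch average of $(2\partial_jg-g^2)((x-\hat\mu)_S)$ over $g\in\mathcal G_S$. Call a maximizer $g_{jS}$ and the maximum $Q_{jS}$.
3) Choose weights $\lambda_{jS}\ge0$ by the linear program that minimizes $t$ subject to, for all $j$ and $k$,
$$\sum_S\lambda_{jS}=1,\qquad\sum_j\sum_{S\ni k}\lambda_{jS}\le d,\qquad\sum_S\lambda_{jS}Q_{jS}\ge\max_SQ_{jS}-t .\tag{11}$$
Put $\psi_j(x)=\sum_S\lambda_{jS}\,g_{jS}((x-\hat\mu)_S)$.
4) Let $\widehat J$ be the third-batch average of $(D\psi+D\psi^T)/2$. Apply (7) to the remaining $m-6n$ samples, or guess if $\widehat J$ is singular.

The middle constraint in (11) limits the total influence of each feature. It gives spectral-norm control without recovering the graph, so no minimum edge strength is needed.

### C. Theoretical Properties of FIDA

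*1) Misclassification Rate Analysis:*

*Theorem 4:* Suppose that $L=o(m)$ and $\omega\to0$. Uniformly over $f\in\mathcal F$ and $|\theta|_\infty\le\omega$,
$$R(\mathrm{FIDA};f,\theta)=\Phi\Big(-\frac{\theta^TJ\theta}{\sqrt{\theta^TJ\theta+p/m}}\Big)+o(1).\tag{12}$$
Consequently, under the conditions of Corollary 1, $R_f(\mathcal M_\Delta,m)=\Phi(-\rho_m(\Delta))+o(1)$. FIDA attains this value for all $f\in\mathcal F$ simultaneously.

*Proof:* We verify the hypotheses of Theorem 3. By (F3), we may condition on a first batch with $|\hat\mu-E\xi-\theta|_\infty\le1$. Then $z=(\xi+\theta-\hat\mu)_S$ satisfies $E|z|_2^4\le C$. Regard $g(z)$ as a function of $\xi$. By (10), the population criterion is $J_{jj}-E(g-s_j)^2$. Fix $T\ge1$.

*Upper deviations.* For $g\in\mathcal G_S$,
$$2\partial_jg-g^2\le(2\partial_jg-g^2)\mathbf 1\{|z|_2\le T\}+2K_1\mathbf 1\{|z|_2>T\}.$$
The expectations of the two sides differ by at most $C/T^2$. By the Arzelà–Ascoli theorem, the right sides have a finite $T^{-2}$-net in the supremum norm. Its size and its uniform bound depend only on $d,K,T$.

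There are at most $p^d$ pairs $(j,S)$, and $L=o(n)$. Hoeffding's inequality therefore shows that, with probability tending to one,
$$Q_{jS}\le J_{jj}-E(g_{jS}-s_j)^2+C/T^2\quad\text{for all }j,S.$$

*A competitor.* The function $T\tanh(s_j/T)$, written in the variable $z$, belongs to $\mathcal G_{N_j}$. The derivative bounds follow from Assumption 2 and (F2). The bound at $z=0$ follows from $Es_j=0$ and the Lipschitz property of $s_j$.

This function is bounded by $T$ and differs from $s_j$ by at most $s_j^2/T$. So, with probability tending to one, $Q_{jN_j}\ge J_{jj}-C/T^2$ for all $j$. The weights $\lambda_{jN_j}=1$ are then feasible in (11) with $t=C/T^2$. Hence the chosen weights satisfy
$$\sum_S\lambda_{jS}E(g_{jS}-s_j)^2\le C/T^2\quad\text{for all }j.\tag{13}$$

*From functions to Jacobians.* The error $e=g_{jS}-s_j$ depends on at most $2d$ coordinates, and its gradient is bounded and Lipschitz. By (F1),
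$$E(\partial_ke)^2=E\big[e\,(s_k\partial_ke-\partial_k^2e)\big]\le C(Ee^2)^{1/2}.\tag{14}$$

Next, suppose that row $j$ of a matrix $G$ is $\sum_S\lambda_{jS}b_{jS}$, with $b_{jS}$ supported on $S\cup N_j$. By (11) and Assumption 1, $\sum_{j,S}\lambda_{jS}|v_{S\cup N_j}|_2^2\le2d|v|_2^2$ for every $v$. Applying the Cauchy–Schwarz inequality to $u^TGv$ gives
$$|G^Tu|_2^2\le2d\sum_ju_j^2\sum_S\lambda_{jS}|b_{jS}|_2^2.\tag{15}$$
We use (15) three times.

- With $G=D\psi(x)$ and $G=D\psi(x)-D\psi(y)$, it gives the two regularity conditions of Theorem 3.
- With $G=D\psi(\xi+\theta)-H(\xi)$, together with (13) and (14), it bounds the supremum in (8) by $C/T$.
- With $G$ equal to the third-batch average of $D\psi$ minus its mean, Hoeffding's inequality for the bounded functions $\partial_kg_{jS}$ gives $\|G\|_2\le C\sqrt{L/n}$ with probability $1-1/p$. Hence $\|\widehat J-J\|_2\le C(T^{-1/2}+\sqrt{L/n})$.

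Thus (8) holds with $\eta=CT^{-1/2}+o(1)$, with probability tending to one. Apply Theorem 3 conditionally on the batches, note that $m-6n\sim m$, and let $T\to\infty$. This proves (12). The last assertion follows from Corollary 1, since $\rho_m$ is increasing. □

*2) Comparison With LDA:* SDA and DBSDA both aim at LDA with the true precision matrix. Let $\bar\theta$ be half the difference of the sample means. We call the rule $\mathrm{sign}(\bar\theta^T\Theta(x-E\xi))$ *ideal LDA*. Let $D_{KL}$ be the divergence of $f$ from $\mathcal N(E\xi,\Sigma)$.

*Theorem 5:* Let $f\in\mathcal F$, $p/m\to\infty$ and $L=o(m)$. Let $|\theta|_\Theta^2=z\sqrt{p/m}$ with $z>0$ fixed.

(a) Ideal LDA has error $\Phi(-z)+o(1)$.

(b) If $|\theta|_\infty\to0$, then FIDA has error at most $\Phi(-z)+o(1)$.

(c) For all but a vanishing fraction of the directions of $\Theta^{1/2}\theta$, FIDA has error $\Phi(-\kappa z)+o(1)$, where
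$$\kappa=\mathrm{tr}(J\Sigma)/p\ \ge\ e^{2D_{KL}/p}.\tag{16}$$

*Proof:* (a) Center $\xi$. For a new observation with noise $\xi_0$, the signed discriminant is
$$|\theta|_\Theta^2+\ell(\bar\theta-\theta)^T\Theta\xi_0+O_P(|\theta|_2),$$
and $|\theta|_2=o(\sqrt{p/m})$. Given $\xi_0$, the middle term is a sum of $m$ independent centered terms with total variance $|\xi_0|_\Theta^2/m$. By the exponential tails in (F3), its Lyapunov ratio is $O(m^{-1/2})$. The Poincaré inequality gives $|\xi_0|_\Theta^2/p\to1$ in probability. The Berry–Esseen theorem now proves (a).

(b) By (12), the error is $\Phi(-z|\theta|_J^2/|\theta|_\Theta^2)+o(1)$, and $J\succeq\Theta$.

(c) Let $\theta=|\theta|_\Theta\Sigma^{1/2}u$ with $u$ uniform on the sphere. Then $|\theta|_\infty^2=O_P(L/\sqrt{pm})$. Also
$$|\theta|_J^2/|\theta|_\Theta^2=u^T\Sigma^{1/2}J\Sigma^{1/2}u=\kappa+O_P(p^{-1/2}).$$
Stam's inequality [12] states that the entropy power of a random vector in $\mathbb R^p$, multiplied by the trace of its Fisher information, is at least $p$. For $\Theta^{1/2}\xi$, these factors are $e^{-2D_{KL}/p}$ and $\mathrm{tr}(J\Sigma)$. This gives (16). □

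*Remark 2:* Since $z$ is proportional to $\sqrt m$, ideal LDA needs $\kappa^2\ge e^{4D_{KL}/p}$ times as many samples to match FIDA in (c). The gap is present even with the exact precision matrix.

## V. Example

The simulations in [1] use Gaussian data with $\Sigma_{jk}=0.8^{|j-k|}$. Keep this covariance, but set
$$\xi_1=\zeta_1,\qquad\xi_j=0.8\,\xi_{j-1}+0.6\,\zeta_j.$$
Let the $\zeta_j$ be independent, with density proportional to $\exp(-\sqrt{b^2+t^2})$, rescaled to variance one. For each $b>0$, this law lies in $\mathcal F$ with $d=3$ and $K$ independent of $p$. Moreover $J=\kappa\Theta$, where $\kappa$ is the Fisher information of $\zeta_1$.

As $b\to0$, the innovations become Laplace, $\kappa\to2$, and $D_{KL}/p\to\frac12\log(\pi/e)\approx0.072$. The term $\sqrt{D_{KL}/2}$ then exceeds one once $p\ge28$. Table II gives the errors from Theorems 4 and 5, in the limit $p\to\infty$ followed by $b\to0$. FIDA matches ideal LDA with a quarter of the samples.

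TABLE II. Limiting Misclassification Rates

| $z$ | 0.5 | 1 | 1.5 |
|---|---|---|---|
| Ideal LDA | 30.9% | 15.9% | 6.7% |
| FIDA, equal to the minimax rate | 15.9% | 2.3% | 0.13% |

## VI. Related Work and Discussion

For Gaussian data, (12) is the classical formula of Raudys and Deev; see [2]. Meshalkin and Serdobolskii [13] obtained analogous formulas for independent blocks with known parametric form and $p$ comparable to $m$. Hall and Pham [14] showed that centroid classifiers are optimal up to constants, using a Gaussian lower bound. The intercept in (7) is the scale adjustment that they analyze. The results above identify the optimal constant for dependent non-Gaussian data, and attain it when the law is unknown.

Using scores as features goes back to the Fisher kernel [15], and adapting to an unknown noise law goes back to Stone [16] among others. Fisher information also governs spiked matrix models with independent noise entries [17], [18].

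Theorem 1 bounds deficiencies in the sense of Le Cam [19]. The closest work that we know is that of Lou *et al.* [20], who convert Gaussian observations into non-Gaussian ones coordinate by coordinate, with a polylogarithmic loss of signal-to-noise ratio. Theorem 1 works in both directions, allows dependent coordinates, and loses only a factor $1+\varepsilon$. Its proof borrows the Polchinski equation and the Föllmer drift [10], [21], and the classical device of iterating Cauchy estimates on shrinking domains. The process $Z_t$ in Theorem 2 is Eldan's stochastic localization [22].

The results have the following limitations.

- For general sets $\mathcal M$, Theorem 2 takes $f$ as known. Its lower bound remains valid for unknown $f$, but we prove adaptation only for unstructured means.
- The classes must differ by a shift with small entries. For one strong feature, the error depends on more than $J$.
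- The degree $d$ is fixed, and FIDA solves up to $p^d$ local problems. We have not tested it numerically.
- The powers of $\log p$ are not optimized.

## VII. Conclusion

For smooth data on sparse graphs with individually weak features, optimal HDLSS classification is governed by the Gaussian law with the same Fisher information. This holds for every set of such mean differences. For unstructured means, FIDA attains the resulting rate without knowing the distribution or the graph. The divergence from Gaussianity gives a lower bound on its typical advantage over LDA.
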